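# Variance-Aware Sparse Linear Bandits on Nearly Spherical Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

For linear bandits of constant sparsity on the unit sphere in $\mathbb R^d$, Dai, Wang and Du proved regret $\tilde O(\sqrt{dV}+1)$, where $V$ is the total noise variance. They asked whether the assumption on the action set can be relaxed. We determine how large a perturbation of the sphere their guarantee tolerates. Over action sets that contain the unit sphere and lie in the ball of radius $1+h\le 2$, the minimax regret at constant sparsity $s\ge2$ is

$$\tilde\Theta\big(1+\sqrt{dV}+(hd^3V^2)^{1/5}\big)\ \text{ for convex sets},\qquad \tilde\Theta\big(1+\sqrt{dV}+(hd^2V)^{1/3}\big)\ \text{ in general}.$$

The guarantee therefore survives exactly when $h=\tilde O(1/d)$. Beyond this threshold, the noiseless and unit-variance rates are both still attainable, but the square-root interpolation between them is not. For action sets invariant under coordinate sign changes, which include our hard examples, the bounds also match in $s$.

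## 1 Introduction

In a sparse linear bandit, an agent picks actions $x_1,\dots,x_T$ from a known set $\mathcal X\subset\mathbb R^d$ and observes $\langle x_t,\theta^*\rangle+\eta_t$. The hidden vector $\theta^*$ has at most $s$ nonzero entries. Let $V$ be the sum of the variances of the $\eta_t$. When $\mathcal X$ is the unit sphere, Dai et al. (2023) obtain regret

$$\tilde O\big((s^{2.5}+s\sqrt d)\sqrt V+s^3\big).$$

For constant $s$, this moves from the usual $\sqrt{dT}$ rate to a dimension-free rate as the noise vanishes. Among their open questions are whether a weaker condition on $\mathcal X$ suffices and what variance-aware lower bounds hold.

They point out that *removing* actions can be harmful: the standard basis forces regret $\Omega(d)$ even without noise. A milder change is to keep the whole sphere and *add* some actions just outside it. Every measurement made by their algorithm then remains available. Nevertheless, the guarantee can fail for every algorithm.

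**Motivating Example (A Ball with Flat Faces).** Let $\mathcal X$ be the convex hull of the sphere and the points $\pm e_i\pm\frac12e_j$, $i\ne j$. Let $\theta^*=\sqrt{1-a^2}\,e_1+ae_I$, where $a=d^{-2/5}$ and $I$ is hidden. Add noise of standard deviation $a^2$ to the first $d^{3/5}$ rounds, so that $V=1/d$. On the sphere, this much noise costs $\tilde O(1)$ regret.

Here the agent loses about $a$ per round until it finds $I$. Informally, it has two ways to search.

- It can stay on the face $x_1=1$ and spread its weight over $k$ coordinates. The signal $a/k$ is visible only for $k\le d^{2/5}$, so this takes $d^{3/5}$ rounds.
- It can play dense unit vectors, at constant regret each. This takes $da^2=d^{1/5}$ rounds.

Both cost $d^{1/5}$, and Theorem 2 shows that nothing does better. This leads to our question:

> ***How close to the sphere must the action set be for the $\sqrt{dV}$ interpolation to hold, and what replaces it otherwise?***

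### 1.1 Our Contributions

**Definition 1.** Let $\mathbb B$ be the Euclidean unit ball and let $h\in[0,1]$. A compact set $\mathcal X$ is *$h$-spherical* if $\mathbb S^{d-1}\subseteq\mathcal X\subseteq(1+h)\mathbb B$. It is *sign-symmetric* if it is closed under changing the signs of coordinates.

All our bounds have the form $s+\sqrt{sdV}+E$, up to logarithmic factors. The table gives the extra term $E$.

| Class of $h$-spherical sets | Lower bound (Theorem 2) | Upper bound (Theorems 5 and 6) |
|---|---|---|
| Convex and sign-symmetric | $(shd^3V^2)^{1/5}$ | $(shd^3V^2)^{1/5}$ |
| Convex | $(shd^3V^2)^{1/5}$ | $(s^2hd^3V^2)^{1/5}$ |
| Sign-symmetric | $(hd^2V)^{1/3}$ | $(hd^2V)^{1/3}$ |
| All | $(hd^2V)^{1/3}$ | $(shd^2V)^{1/3}$ |

1. The lower bounds hold on two explicit sets, even if the agent is told all the variances in advance.
2. The upper bounds need no knowledge of the variances. They match the lower bounds in $d$, $V$ and $h$, and under sign symmetry in $s$ as well.
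3. Together they place the stability threshold at $h\approx1/d$ (Corollary 7).

Our algorithms take $s$ as input and are not computationally efficient. Their role is to show that the lower bounds are tight.

### 1.2 Related Work

**Sparse Linear Bandits.** Abbasi-Yadkori et al. (2012) proved regret $\tilde O(\sqrt{sdT})$ on general action sets. Carpentier and Munos (2012) explored the ball with random sign vectors, as do Dai et al. and we. The closest lower-bound construction is that of Hao et al. (2020), sharpened by Jang et al. (2022). It sets costly informative actions against cheap uninformative ones to force $T^{2/3}$ regret at unit noise. We borrow this design. In our convex example the cheap actions can also be pooled, as in group testing with dilution (Hwang, 1976), and this produces the exponent $2/5$.

**Variance-Aware Bounds.** Without sparsity, Zhao et al. (2023) obtain $\tilde O(d\sqrt V+d)$. Jia et al. (2024) and He and Gu (2025) prove lower bounds that scale with $\sqrt V$. Zhao et al. (2026) bound simple regret on fixed action sets by a harmonic mean of the variances, after discarding the $\tilde O(d)$ smallest. Our extra term matters only when the regret is below $d$, a range that these upper bounds do not reach.

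**Geometry of the Action Set.** Rusmevichientong and Tsitsiklis (2010) exploit strong convexity in stochastic linear bandits. Shamir (2015) showed that the adversarial $\sqrt{dT}$ rate on the ball is lost on a shifted ball or a cylinder, and identified flat faces as one cause. His mechanism is noise in the loss vector. In our model the noise is additive, and the unit-variance rate is unaffected.

## 2 Problem Setup

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $x_S$ for $x$ with the coordinates outside $S$ set to zero. The letters $c,C$ denote positive absolute constants, and $\asymp$ is equality up to such constants. The symbols $\tilde O$ and $\lesssim$ also hide powers of $\log(2dT/\delta)$, where $\delta$ is the failure probability. "Dyadic" means a member of $\{1,2,4,\dots\}$.

Apart from the action set, we use the model of Dai et al. (2023). The parameter $\theta^*$ is an $s$-sparse unit vector. The feedback is $r_t=\langle x_t,\theta^*\rangle+\eta_t$, with independent $\eta_t\sim\mathcal N(0,\sigma_t^2)$. The variances are fixed in advance, with $\sigma_t\le1$ and $\sum_t\sigma_t^2\le V$. Set

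$$\operatorname{gap}_\theta(x)=\max_{x'\in\mathcal X}\langle x'-x,\theta\rangle,\qquad \mathcal R_T=\sum_{t=1}^T\operatorname{gap}_{\theta^*}(x_t).$$

On an $h$-spherical set, all gaps are at most $4$. We express our rates through

$$Q=\sqrt{sdV},\qquad \Phi_\alpha(D)=s+Q+Q^{1-\alpha}D^\alpha .$$

In the upper bounds, $(\omega,\alpha)=(\frac12,\frac15)$ if $\mathcal X$ is convex, and $(\omega,\alpha)=(1,\frac13)$ otherwise. In both cases $\alpha=\omega/(2+\omega)$.

## 3 Construction, Framework and Analysis

### 3.1 Main Difficulties and Technical Overview

On an $h$-spherical set, the actions with gap at most $g$ have diameter $O(\sqrt{h+g})$. For $g\ge h$ this is the behavior of the sphere. For $g<h$, the remaining actions can form a flat face of essentially any shape.

The lower bound must handle agents that combine searching inside such a face with searching outside it, even within a single action. We split each action into a part with bounded $\ell_1$ norm and a part whose squared $\ell_2$ norm is paid for in regret. A stopping argument then treats both resources together.

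The upper bound uses both kinds of search. A *global step* plays dense unit vectors in a small number of rounds, chosen at random so that the noise cannot concentrate on them. A *local step* measures nearly optimal actions at all scales of repetition and pooling. Neither step requires knowing the noise level.

### 3.2 Analysis of the Construction

Let $q=s-1$ and $\beta=\frac12\sqrt{h/q}$. A *spike* is a vector with one coordinate equal to $\pm1$, another $q$ coordinates equal to $\pm\beta$, and zeros elsewhere. Define

$$\mathcal Y=\mathbb S^{d-1}\cup\{\text{spikes}\},\qquad \mathcal K=\operatorname{conv}\mathcal Y .$$

Spikes have norm $\sqrt{1+h/4}$. Both sets are therefore $h$-spherical, and both are invariant under all signed permutations of the coordinates.

**Theorem 2 (Lower Bounds).** *Let $s\ge2$, $d\ge256s$, $0<h\le1$, $V\ge0$ and $T\ge d+V+Q/h$. For every agent on the indicated set, there are a parameter $\theta^*$ and a variance sequence as in Section 2 such that*

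$$\mathbb E\,\mathcal R_T\ge c\,\Phi_{1/5}(hd/s)\ \text{ on }\mathcal K,\qquad \mathbb E\,\mathcal R_T\ge c\,\Phi_{1/3}(hd/s)\ \text{ on }\mathcal Y .$$

*This holds even if the agent knows the variance sequence.*

*Proof Sketch.* We hide one small coordinate in each of $q$ blocks. An agent with small regret can measure only a small fraction of the coordinates accurately. It therefore misses at least half of the hidden ones on average, and it pays for each miss throughout the noisy rounds. The full proof is in Appendix B.

### 3.3 Analysis of the Framework

The framework is a form of phased elimination (Lattimore and Szepesvári, 2020, Chapter 22). It keeps a compact set $\Theta$ of candidate parameters. From $\Theta$ it computes

$$A=\{x\in\mathcal X: x\text{ is optimal for some }\theta\in\Theta\},\qquad S=\{i:\theta_i\ne0\text{ for all }\theta\in\Theta\}.$$

In Section 4.1, let $A^+=A$. In Section 4.2, let $A^+$ be the closure of $A$ under sign changes outside $S$. The *width* of $\Theta$ is

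$$g=\max\{\operatorname{gap}_\theta(x):\theta\in\Theta,\ x\in A^+\}.$$

When $\Theta$ shrinks, $A$ shrinks and $S$ grows, so the width cannot increase.

A *probe* is a vector $\frac12(x\pm x')$ with $x,x'\in\mathcal X$. Its inner product with $\theta^*$ is measured by playing $x$ and $x'$. A probe is *cheap* if $x,x'\in\mathcal X\cap\operatorname{conv}A^+$. Both actions then have gap at most $g$, provided $\theta^*\in\Theta$.

> **Algorithm 1.** Start with $\Theta$ equal to all $s$-sparse unit vectors and $n$ equal to the least dyadic number that is at least $s$. Repeat the following epoch.
>
> 1. Compute $A,S,A^+,g$, and choose a default action $x^\circ\in A$.
> 2. **Global step.** Run the sketch of Lemma 12 with sparsity $s$, probes $z/\sqrt d$ for $z\in\{\pm1\}^d$, and repetition $1+\lfloor ng/s\rfloor$. Obtain intervals for $\langle p,\theta^*\rangle$, where $p$ ranges over $e_1,\dots,e_d$ and over $O(d)$ vectors named in advance by the local routine.
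> 3. **Local step.** Run a local routine, which returns further intervals.
> 4. Delete from $\Theta$ every vector that violates an interval, and double $n$. If $\Theta$ becomes empty, play arbitrarily.

For the analysis we may assume $V>0$, since $V$ is only an upper bound. Within an epoch, put

$$R=ng,\qquad \sigma=\sqrt{V/n},\qquad \zeta=\sigma\sqrt{d/R},\qquad \tau=\zeta\sqrt{h+g}.$$

Note that $Q/n=\sigma\sqrt{sd/n}$. Let $\Theta'$ and $g'$ be the candidate set and its width after the epoch.

**Definition 3.** A local routine has *gain* $\kappa$ if it uses $\tilde O(n)$ rounds, plays only $x^\circ$ and cheap probes, and has the following two properties with high probability. Its intervals are valid, and whenever $R\ge s$,

$$g'\lesssim\frac1T+\frac Qn+\min\Big\{\sqrt s\,\tau,\ \frac Qn\Big(\frac{\tau}{\sigma\sqrt\kappa}\Big)^{\omega}\Big\}.\tag{1}$$

**Theorem 4.** *On an $h$-spherical set, Algorithm 1 with a routine of gain $\kappa$ has $\mathcal R_T\lesssim\Phi_\alpha(hd/\kappa)$ with probability at least $1-\delta$.*

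*Proof Sketch.* An epoch costs $\tilde O(s+R)$. With $D=hd/\kappa$, inequality (1) bounds the next value of $R$ by $\tilde O(s+Q+Q(D/R)^{\omega/2})$. The fixed point of this recursion is $\tilde O(\Phi_\alpha(D))$. The full proof is in Appendix D.

## 4 Applications of the Framework

### 4.1 Arbitrary Nearly Spherical Sets

**Theorem 5.** *Every $h$-spherical set admits a routine of gain $1$. Hence $\mathcal R_T\lesssim\Phi_\alpha(hd)$ is attainable with probability at least $1-\delta$.*

*Proof Sketch.* Take an optimal design on the remaining actions and consider the prediction error of a surviving parameter. Repeated measurements bound the frequency of small errors. Pooled measurements bound the frequency of large ones. The global step bounds their maximum. Summing these tail bounds gives (1). The full proof is in Appendix E.

**Remark.** Both endpoint rates hold for every $h\le1$. At $V=0$ the bound is $\tilde O(s)$. At $V=T$ the regret is $\tilde O(\sqrt{sdT})$: if $T\ge d$ then $hd\le Q$, and otherwise $\mathcal R_T\le4T\le4Q$.

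### 4.2 Sign-Symmetric Sets

**Theorem 6.** *Every sign-symmetric $h$-spherical set admits a routine of gain $s$. Hence $\mathcal R_T\lesssim\Phi_\alpha(hd/s)$ is attainable with probability at least $1-\delta$.*

*Proof Sketch.* Sign changes let the agent measure any subset of an action's coordinates outside $S$. A greedy covering then bounds the $j$-th largest coordinatewise error of every remaining action, and the bound decays with $j$. Summing over $j\le s$ gives (1). The full proof is in Appendix F.

Taking $\delta=1/T$ gives the same bounds in expectation. Thus Theorems 2 and 6 determine the minimax regret on $\mathcal K$ and on $\mathcal Y$ up to logarithmic factors.

**Corollary 7 (Stability Threshold).** *For fixed $s\ge2$, regret $\tilde O(\sqrt{dV}+1)$ is attainable on all $h$-spherical sets if and only if $h\le\operatorname{polylog}(d)/d$. For $2\le s\le d/256$, regret $\tilde O(\sqrt{sdV}+s)$ is attainable on all sign-symmetric $h$-spherical sets if and only if $h\le s^2\operatorname{polylog}(d)/d$. Both statements remain true if only convex sets are considered.*

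*Proof.* Sufficiency follows from $Q^{1-\alpha}D^\alpha\le Q+D$. For necessity, suppose $h\ge s^2/d$ and take $V=s/d$ and $T=3d$. Then $Q=s$, while Theorem 2 gives regret at least $cs(hd/s^2)^{1/5}$ on $\mathcal K$. ∎

## 5 Conclusion

At constant sparsity, the guarantee of Dai et al. extends to all enlargements of the sphere of size about $1/d$, and no further. Larger perturbations create an intermediate regime in which regret grows as $V^{2/5}$ on convex sets and as $V^{1/3}$ in general. This regime cannot be detected by studying the noiseless and unit-variance problems alone.

# Supplementary Materials

## A Future Directions

Without sign symmetry, our bounds on the extra term differ by $s^{1/5}$ for convex sets and by $s^{1/3}$ in general. We do not close this gap. We also leave open whether these rates can be attained efficiently or without knowing $s$.

## B Omitted Proof in Section 3.2 (Lower Bounds)

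We use the block prior and the stopped change of measure familiar from Lattimore and Szepesvári (2020, Chapter 24).

### B.1 Splitting an Action

Every $x\in\mathcal K$ has $x_1\le1$ and can be written as $(x_2,\dots,x_d)=y+z$ with

$$\|y\|_\infty\le\beta,\qquad \|y\|_1\le q\beta,\qquad \|z\|^2\le3(1-x_1).\tag{2}$$

We first check this on $\mathcal Y$.

- For a spike with $x_1=1$, take $z=0$.
- For any other spike, take $y=0$. Then $1-x_1\ge\frac12$ and $\|z\|^2\le\frac54$.
- For a unit vector, take $y=0$. Then $\|z\|^2=1-x_1^2\le2(1-x_1)$.

Thus $y$ is $q$-sparse when the action set is $\mathcal Y$. The conditions (2) are convex in $(x_1,y,z)$, so a splitting exists throughout $\mathcal K$. When the action set is $\mathcal K$, we use the splitting that minimizes $\|z\|$.

### B.2 A Bound with Free Parameters

Let $m=\lfloor(d-1)/q\rfloor\ge256$. Fix $q$ disjoint blocks of $m$ coordinates in $\{2,\dots,d\}$.

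**Lemma 8.** *Let $1\le n\le T$, $0<a\le\beta/24$ and $Z=768\,na\beta/m$. Assume one of the following:*

1. *the action set is $\mathcal K$ or $\mathcal Y$, and $L=128\,n\beta/m$;*
2. *the action set is $\mathcal Y$, $n\le m/128$, and $L=0$.*

*Let the first $n$ rounds have variance $v=32a^2(L\min\{L,\beta\}+Z)$, and let the others be noiseless. Draw $I_b$ independently and uniformly from block $b$, and set*

$$\theta^*=\sqrt{1-qa^2}\,e_1+a\sum_{b=1}^qe_{I_b}.$$

*Then every agent has $\mathbb E\,\mathcal R_T\ge W/8$, where $W=nqa\beta$.*

*Proof.* **Regret of one action.** We compare $x$ with the spike $e_1+\beta\sum_be_{I_b}$. We have $\theta_1^*\ge\frac12$. Also, by (2),

$$a\sum_bz_{I_b}\le a\sqrt{3q(1-x_1)}\le\tfrac14(1-x_1)+3qa^2 .$$

Consequently $\mathcal R_T\ge F-3nqa^2\ge F-W/8$, where

$$F=\tfrac14\sum_{t\le n}(1-x_{t,1})+a\sum_{t\le n}\sum_b(\beta-y_{t,I_b}).$$

Every term of $F$ is nonnegative. It suffices to prove $\mathbb EF\ge W/4$.

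**Truncation.** Define a second agent that copies the first until the next action would make $\sum_t(1-x_{t,1})$ exceed $2W$. From then on it plays $e_1$.

For the second agent, call coordinate $i$ *exposed* at the first time $t\le n$ at which

$$\sum_{u\le t}|y_{u,i}|>L\qquad\text{or}\qquad\sum_{u\le t}z_{u,i}^2>Z .$$

On every path, $\sum_t\|z_t\|^2\le6W$. So at most $6W/Z=qm/128$ coordinates meet the second condition. At most $qm/128$ meet the first, by the $\ell_1$ bound in case 1 and by $q$-sparsity in case 2. Hence at most $qm/64$ coordinates are exposed.

Let $U$ count the blocks in which $I_b$ is never exposed. We claim that the first agent has $F\ge\frac12na\beta\,U$. If truncation occurs, then $F\ge W/2$, which suffices because $U\le q$. Otherwise the two agents coincide, and each unexposed $I_b$ contributes at least $a(n\beta-L)\ge\frac12na\beta$. It remains to prove $\mathbb EU\ge q/2$.

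**Change of measure.** Rank the exposed coordinates of each block by exposure time, breaking ties by index. Fix a block $b$ and condition on the hidden indices of the other blocks. For $i$ in block $b$, let $E_i$ be the event that $i$ is exposed with rank at most $m/8$.

Let $P_i$ be the law of the second agent's history when $I_b=i$. Let $P_0$ be its law when the term $ae_{I_b}$ is deleted from $\theta^*$. At most $m/8$ of the events $E_i$ occur together, so $\sum_iP_0(E_i)\le m/8$.

The event $E_i$ is determined by the agent's randomness and the feedback strictly before the exposure of $i$, up to round $n$. Over those rounds,

$$\sum_t x_{t,i}^2\le2\big(L\min\{L,\beta\}+Z\big).$$

By the chain rule, the relative entropy between $P_0$ and $P_i$ on this stopped history is $\mathbb E_0\sum_ta^2x_{t,i}^2/(2v)\le1/32$. Pinsker's inequality gives $P_i(E_i)\le P_0(E_i)+1/8$. Averaging over $i$, we get $\Pr(E_{I_b})\le1/4$.

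An exposed coordinate of larger rank lies in a block with more than $m/8$ exposed coordinates. There are at most $q/8$ such blocks. Therefore $\mathbb EU\ge q-q/4-q/8\ge q/2$. ∎

### B.3 Proof of Theorem 2

Put $D=hd/s$. It suffices to prove a lower bound for each term of $\Phi_\alpha(D)$ separately.

**The term $s$.** Use no noise, and draw $\theta^*$ uniformly from the unit sphere of the first $s$ coordinates. Giving the agent extra information if necessary, we may assume that after $t<s$ rounds it knows exactly the projection $\Pi_t\theta^*$ onto an adaptively chosen $t$-dimensional subspace of $\mathbb R^s$.

Given the history, the remainder is uniform on a sphere in the orthogonal complement. So the conditional mean of $\theta^*$ is $\Pi_t\theta^*$, and induction gives $\mathbb E\|\Pi_t\theta^*\|^2=t/s$. For $0\le t\le s/16$, the expected reward in round $t+1$ is at most $2\sqrt{t/s}\le\frac12$. The optimal reward is at least $1$, so $\mathbb E\,\mathcal R_T\ge s/32$.

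For the other terms, assume $V>0$ and let $c_1$ be a sufficiently small absolute constant.

**The term $Q$.** Apply case 1 of Lemma 8 with $n=T$ and $a=c_1\sqrt{mV}/(T\beta)$. The assumption $T\ge Q/h$ ensures $a\le\beta/24$. Since $Z\le\beta L$,

$$v\le64a^2\beta L=2^{13}c_1^2V/T\le V/T\le1 .$$

The instance is therefore admissible, and $W=c_1q\sqrt{mV}\asymp Q$.

If $Q\ge D$, the third term is at most $Q$ and we are done. Assume $Q<D$. We will use

$$mq\beta^2\asymp D,\qquad m\beta^4(Q/D)^2\asymp V.$$

**The third term on $\mathcal K$.** Take $n=\lfloor c_1m(Q/D)^{2/5}\rfloor$ and $a=n\beta/m$. If $n=0$, then $Q^{4/5}D^{1/5}\le D/(c_1m)^2=O(1)$, which the term $s$ covers.

Otherwise apply case 1. We have $a\le\beta/24\le1/48$, $L=128a$ and $Z=768a^2$, so $v\le2^{20}a^4\le1$. Moreover,

$$nv\le2^{20}c_1^5\,m\beta^4(Q/D)^2\le V,\qquad W=mq\beta^2(n/m)^2\asymp Q^{4/5}D^{1/5}.$$

**The third term on $\mathcal Y$.** Apply case 2 with $n=\lfloor m/128\rfloor$ and $a=c_1\beta(Q/D)^{2/3}$. Then $Z\le6a\beta$ and $v\le192a^3\beta\le1$. Moreover,

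$$nv\le2c_1^3\,m\beta^4(Q/D)^2\le V,\qquad W\asymp mq\beta^2(Q/D)^{2/3}\asymp Q^{2/3}D^{1/3}.$$

In each case the variance sequence does not depend on $\theta^*$, so it may be revealed to the agent. ∎

## C Measurement Tools

Assume $s\le T$, since otherwise $\mathcal R_T\le4s$. If the horizon ends inside an epoch, complete that epoch with fictitious noiseless rounds. This can only increase the regret. Each epoch will last at least $n$ rounds, so $n\le2T$ throughout and there are $O(\log 2T)$ epochs.

Let $\iota=4\lceil C_0\log(2dT/\delta)\rceil$, with $C_0$ a large constant. "With high probability" (w.h.p.) means with failure probability at most $\operatorname{poly}(d,T,\iota)e^{-c\iota}$, conditionally on the past. We use only polynomially many such events, so they hold together with probability at least $1-\delta$.

### C.1 Windows

A *window* measures a list of $N$ actions with *repetition* $\nu$. It consists of $\max\{\iota N,\lceil n/\nu\rceil\}$ slots of $\nu$ consecutive rounds each. A uniformly random injection assigns $\iota$ slots to each entry of the list. The remaining slots play $x^\circ$. The window lasts between $n$ and $\iota N\nu+n+\nu$ rounds.

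The estimate for an entry is the median of its $\iota$ slot averages. Let $\hat\varepsilon$ be the largest difference, over all entries, between the $(3\iota/4)$-th and the $(\iota/4)$-th smallest slot average. A probe is estimated from its two actions, and its interval is the estimate $\pm\hat\varepsilon$.

**Lemma 9.** *W.h.p., every estimate has error at most $\hat\varepsilon$, and $\hat\varepsilon\lesssim\sigma/\sqrt\nu$. Given the past, $N$ and $\nu$, the errors are independent of the listed actions.*

*Proof.* Given the injection, the averaged noises of the slots are independent and symmetric. W.h.p., each entry has at least $\iota/3$ nonpositive and at least $\iota/3$ nonnegative ones. Its true value then lies between the two quartiles, as does its median.

The variances of the slot averages sum to at most $V/\nu^2$, so their mean is at most $\sigma^2/\nu$. At most a $1/16$ fraction of them exceed $16\sigma^2/\nu$. By Hoeffding's inequality for sampling without replacement, w.h.p. each entry receives at most $\iota/8$ such slots. W.h.p., all other slots have averaged noise at most $4\sigma\sqrt{\iota/\nu}$ in absolute value. This bounds the errors of both quartiles.

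Finally, medians commute with shifts, so the errors depend only on the injection and the noise. ∎

### C.2 Nets and Designs

**Lemma 10.** *Let $k\le2d$ and $N\le2T$. Draw $N\iota^2$ independent points $p_j$ from a distribution $\pi$ on $\mathbb R^d$. W.h.p., for all $2k$-sparse $u$ and all $t\ge0$,*

$$\max_j|\langle p_j,u\rangle|\le t\quad\Longrightarrow\quad\pi\{p:|\langle p,u\rangle|>t\}\le\frac{k}{8N}.$$

*Proof.* The ε-net theorem (Haussler and Welzl, 1987) states the following for a class of VC dimension $\Delta$. With probability at least $1-e^{-\iota}$, a sample of size $C\gamma^{-1}(\Delta\log(2/\gamma)+\iota)$ meets every member of the class of measure greater than $\gamma$.

For a fixed support of $u$, our sets are unions of two halfspaces in dimension at most $2k$. So they have at most $d^{2k}(M+1)^{4k+2}$ traces on $M$ points, and $\Delta=O(k\log2d)$. Take $\gamma=k/(8N)$; the claim is trivial if $\gamma\ge1$. ∎

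**Proposition 11.** *Every nonempty compact $P\subset\mathbb R^k$ carries a distribution $\pi$ on at most $Ck$ points such that, for all $u$,*

$$\max_{p\in P}\langle p,u\rangle^2\le Ck\,\mathbb E_{p\sim\pi}\langle p,u\rangle^2.$$

This combines two published results. Kiefer and Wolfowitz (1960) give a finitely supported distribution with factor $k$. Batson et al. (2012) reweight $O(k)$ of its points so that the second-moment matrix is preserved up to constant factors. Applying their theorem to the vectors $(p,1)$ also preserves the total mass up to constant factors.

### C.3 A Sketch That Certifies Its Accuracy

The next lemma combines the small-ball method (Mendelson, 2015) with debiasing (Zhang and Zhang, 2014; Jang et al., 2022).

**Lemma 12.** *Let $v$ be an unknown vector with at most $d$ coordinates, and let $k\le2s$. Suppose that $\langle z,v\rangle$ is the value of a probe for every sign vector $z$. Use two windows with repetition $\nu$, each containing $M=k\iota^2$ fresh uniform sign vectors. For $O(d)$ prescribed vectors $p$, one can compute intervals of length $\lambda\|p\|$, with a common $\lambda$, such that w.h.p.:*

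1. *each interval contains $\langle p,v\rangle$, whatever the sparsity of $v$;*
2. *if $v$ is $k$-sparse, then $\lambda\lesssim\sigma/\sqrt{k\nu}$.*

*Proof.* For $u\ne0$, the Paley–Zygmund inequality gives

$$\Pr\big(|\langle z,u\rangle|>\|u\|/2\big)\ge3/16.\tag{3}$$

Let $\hat v$ be a $k$-sparse vector minimizing the largest absolute residual in the first window. Put $u=v-\hat v$. If $v$ is $k$-sparse, then $|\langle z,u\rangle|\le2\hat\varepsilon$ on that window's sample. Lemma 10 with $N=k$, together with (3), gives $\|u\|\le4\hat\varepsilon\lesssim\sigma/\sqrt\nu$.

In the second window, write the estimates as $Y_j=\langle z_j,v\rangle+\xi_j$. With that window's $\hat\varepsilon$, define

$$\rho=\max_j|Y_j-\langle z_j,\hat v\rangle|+\hat\varepsilon,\qquad \tilde v=\hat v+\frac1M\sum_jz_j\big(Y_j-\langle z_j,\hat v\rangle\big).$$

The vector $u$ is now fixed. By (3) and Hoeffding's inequality, w.h.p. $\|u\|/2\le\max_j|\langle z_j,u\rangle|\le\sqrt\iota\|u\|$. Hence, regardless of sparsity,

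$$\|u\|\le2\rho,\qquad\max_j|\xi_j|\le\rho,\qquad\rho\le\sqrt\iota\|u\|+2\hat\varepsilon.$$

Next,

$$\langle p,\tilde v-v\rangle=\frac1M\sum_j\big(\langle p,z_j\rangle\langle z_j,u\rangle-\langle p,u\rangle\big)+\frac1M\sum_j\langle p,z_j\rangle\xi_j.$$

The first sum has independent centered terms with subexponential norm at most $C\|p\|\|u\|$. In the second sum, the $z_j$ are independent of the $\xi_j$ by Lemma 9. Bernstein's and Hoeffding's inequalities bound the total by $C\|p\|\rho\sqrt{\iota/M}$ w.h.p. Use this computable quantity as the radius around $\langle p,\tilde v\rangle$. Both claims follow. ∎

## D Omitted Proof in Section 3.3 (Analysis of the Framework)

Work on the event that all the high-probability statements hold. In particular, $\theta^*\in\Theta$ at all times. We first record two facts for the local routines.

If $\operatorname{gap}_{\theta^*}(x)\le g$, then $\langle x,\theta^*\rangle\ge1-g$. So $\|x-\theta^*\|^2\le(1+h)^2-1+2g\le3(h+g)$. It follows that

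$$\big\|\tfrac12(x-x')\big\|\le\sqrt{3(h+g)}\qquad\text{for }x,x'\in A^+.\tag{4}$$

The global step applies Lemma 12 with $v=\theta^*/\sqrt d$, $k=s$ and $k\nu\ge R$. For each prescribed $p$, it ensures

$$|\langle p,\theta-\theta'\rangle|\lesssim\zeta\|p\|\tag{5}$$

for any two candidates $\theta,\theta'$ that survive it.

*Proof of Theorem 4.* The global step plays dense vectors in $\tilde O(s+R)$ rounds, each with gap at most $4$. The other $\tilde O(n)$ rounds of the epoch have gap at most $g$. So the epoch costs $\tilde O(s+R)$.

Put $D=hd/\kappa$ and $\Phi=\Phi_\alpha(D)$. The first epoch has $R\le8s$. We show that the next value of $R$, namely $2ng'$, is always $\tilde O(\Phi)$.

If $R<\Phi$, this follows from $g'\le g$. Suppose $R\ge\Phi$, so that (1) applies.

- If $g\ge h$, then $\sqrt s\,\tau\le\sqrt2\,Q/n$, so $ng'\lesssim1+Q$.
- If $g<h$, then $\tau/(\sigma\sqrt\kappa)\le\sqrt{2D/R}$. Using $R\ge Q^{1-\alpha}D^\alpha$ and $(1-\alpha)\omega/2=\alpha$, we get
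$$ng'\lesssim1+Q+Q(D/R)^{\omega/2}\le1+Q+Q^{1-\alpha}D^\alpha\le\Phi.$$

Summing over the $O(\log2T)$ epochs completes the proof. ∎

## E Omitted Proof in Section 4.1 (Arbitrary Sets)

*Proof of Theorem 5.* **The routine.** Let $P=\{\frac12(x-x^\circ):x\in A\}$, and let $\pi$ be its design from Proposition 11. Name the support of $\pi$ for the global step.

For each dyadic $N\le n$, use one window to measure $N\iota^2$ independent draws from $\pi$, with repetition $n/N$.

If $\mathcal X$ is convex, also use one window for each dyadic $k\le5d$. It measures, with repetition $1$, $n\iota^2$ independent copies of

$$\frac1k\sum_{j=1}^k\epsilon_jp_j,$$

where the $p_j\sim\pi$ and the uniform signs $\epsilon_j$ are independent. This vector is half the difference of two points of $\operatorname{conv}A$, so it is a cheap probe.

The routine takes $\tilde O(n)$ rounds, and its intervals are valid by Lemma 9.

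**Tail bounds.** Assume $R\ge s$. Fix $\theta,\theta'\in\Theta'$, and put

$$u=\theta-\theta',\qquad H(t)=\pi\{p:|\langle p,u\rangle|>t\}.$$

We claim that for some $K=\tilde O(1)$, uniformly in $u$ and for all the $N$ and $k$ used,

$$H(K\tau)=0,\qquad H\big(K\sigma\sqrt{N/n}\big)\le\frac sN,\qquad H(K\sigma k)\le\frac s{nk}\ \text{ (convex case)}.$$

The first bound follows from (4) and (5). The second follows from Lemmas 9 and 10.

For the third, put $t=K\sigma k$. The same two lemmas give

$$\Pr\Big(\Big|\sum_{j\le k}\epsilon_j\langle p_j,u\rangle\Big|>t\Big)\le\frac s{8n}\le\frac18 .$$

If some summand exceeds $t$ in absolute value, then at least one of its two signs makes the whole sum do so. The left side is therefore at least

$$\tfrac12\big(1-(1-H(t))^k\big)\ge\tfrac14\min\{1,kH(t)\}.$$

This proves the third bound.

**Summation.** Summing over dyadic $N$ shows that the values $|\langle p,u\rangle|\le K\sigma$ contribute $\tilde O(s\sigma^2/n)$ to $\mathbb E_\pi\langle p,u\rangle^2$. The larger values have probability at most $s/n$, so they contribute at most $K^2\tau^2s/n$.

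In the convex case, $\tau/\sigma\le\sqrt{5d}$, so the available values of $k$ cover the whole range up to $K\tau$. The larger values then contribute at most

$$\sum_{\text{dyadic }k\le\tau/\sigma}(2K\sigma k)^2\frac s{nk}\le 8K^2\sigma\tau\,\frac sn .$$

In both cases, Proposition 11 yields

$$\max_{p\in P}|\langle p,u\rangle|\lesssim\frac Qn\big(1+(\tau/\sigma)^\omega\big).$$

Separately, (5) with $p=e_i$ gives $\|u\|\lesssim\sqrt s\,\zeta$. By (4), the same maximum is also $\tilde O(\sqrt s\,\tau)$.

Finally, let $x$ and $x'$ be optimal for $\theta$ and $\theta'$. Then

$$\operatorname{gap}_\theta(x')=\langle x-x',\theta\rangle\le\langle x-x',u\rangle\le4\max_{p\in P}|\langle p,u\rangle|.$$

This proves (1) with $\kappa=1$. ∎

## F Omitted Proof in Section 4.2 (Sign-Symmetric Sets)

### F.1 Estimating Many Groups Together

**Lemma 13.** *Let $N\le n$. Take at most $N$ disjoint groups of coordinates, with weights $w_i>0$. Suppose that $\sum_{i\in G}z_iw_ie_i$ is a cheap probe for every group $G$ and every sign vector $z$. Then $\tilde O(n)$ rounds yield, w.h.p., valid intervals of length $\tilde O(\sigma\sqrt{N/n})$ for all the numbers $w_i\theta_i^*$.*

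*Proof.* Write $v^G=(w_i\theta_i^*)_{i\in G}$. Initially all groups are live.

In stage $k=1,2,4,\dots$, run Lemma 12 on every live group, in two shared windows, with sparsity $k$ and repetition $\lceil n/(Nk)\rceil$. Let $\lambda_G$ be the resulting interval length. Keep the $\lfloor s/k\rfloor$ live groups with the largest $\lambda_G$, or all of them if there are fewer. Retire the rest. No group survives the first stage with $k>s$.

Let $N_k$ be the number of live groups in stage $k$. Then $N_1\le N$, and $N_k\le\min\{N,2s/k\}$ for $k\ge2$. Each stage therefore takes $\tilde O(N_kk+n)=\tilde O(n)$ rounds.

All intervals are valid, and $\lambda_G\lesssim\sigma\sqrt{N/n}$ whenever $v^G$ is $k$-sparse. At most $\lfloor s/k\rfloor$ groups fail to be $k$-sparse. A retired group together with the kept ones makes $\lfloor s/k\rfloor+1$ groups, so one of these is $k$-sparse. The retired group has the smallest $\lambda_G$ among them, so it satisfies the bound too. ∎

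### F.2 Proof of Theorem 6

**Covering the remaining actions.** Put $\varepsilon_0=1/(dT)$ and $B=\log_2(2/\varepsilon_0)$. Carry out the following for every dyadic $N\le n$. If $\mathcal X$ is convex, do so also for every dyadic $N$ with $n<N\le2Bd$.

Select actions from $A$ greedily. Let $w_i$ be the largest value of $|x_i|$ among the actions selected so far, initially zero. As long as some $x\in A$ has more than $Bd/N$ coordinates with $|x_i|>2\max\{w_i,\varepsilon_0\}$, select it.

Each selection raises $\sum_i\log_2\max\{w_i,\varepsilon_0\}$ by more than $Bd/N$. The total possible increase is $Bd$, so fewer than $N$ actions are selected.

Group the coordinates $i\notin S$ with $w_i>0$ according to a selected action that attains $w_i$. Consider a group $G$ with action $x$. Replacing the entries of $x$ on $G$ by $z_iw_i$, or by $-z_iw_i$, gives two points of $A^+$. Half their difference is the probe required by Lemma 13.

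If $N\le n$, apply that lemma directly. If $N=kn>n$, merge the groups $k$ at a time and apply it with at most $n$ groups and weights $w_i/k$. The new probes are averages of $k$ of the previous half-differences, padded with zeros if needed. They are cheap by convexity.

Let $\Theta^1$ be the set of candidates that survive these windows and the global step. Let $S^1\supseteq S$ be the coordinates that are nonzero throughout $\Theta^1$, so that $|S^1|\le s$. Put $\ell_i=\max_{\theta,\theta'\in\Theta^1}|\theta_i-\theta_i'|$. For each $N$ used, with its own weights, we have

$$w_i\ell_i\lesssim\sigma\max\big\{\sqrt{N/n},\,N/n\big\}\qquad(i\notin S).\tag{6}$$

**The identified coordinates.** Apply Proposition 11 to $\{x_{S^1}:x\in A\}$, which has dimension at most $s$. Each of its points is half the sum of $x$ and the reflection of $x$ outside $S^1$, so it is a cheap probe. Measure the $O(s)$ design points with repetition $\lceil n/s\rceil$. If $S^1$ is empty, skip this step.

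This completes the routine, in $\tilde O(n)$ rounds. For $x\in A$ and $\theta,\theta'\in\Theta'$, it gives

$$|\langle x_{S^1},\theta-\theta'\rangle|\lesssim\sqrt s\cdot\sigma\sqrt{s/n}\le Q/n.\tag{7}$$

**The other coordinates.** Assume $R\ge s$ and fix $x\in A$. Let $f_1\ge f_2\ge\cdots$ be the numbers $|x_i|\ell_i$ over the $i\notin S$ with $|x_i|>2\varepsilon_0$, padded with zeros.

For $j\le s$, take the dyadic $N\in(Bd/j,2Bd/j]$. If this $N$ was used, fewer than $j$ of these coordinates have $|x_i|>2w_i$. So (6) gives

$$f_j\lesssim\sigma\sqrt{\frac d{jn}}\ \ \text{ if }j\ge\frac{2Bd}n,\qquad f_j\lesssim\sigma\sqrt{\frac d{jn}}+\frac{\sigma d}{jn}\ \ \text{ for all }j\le s\text{ if $\mathcal X$ is convex}.$$

The vector $x_{S^c}$ is half the difference of two points of $A^+$, so (4) bounds its norm. Also $\ell_i\lesssim\zeta$ by (5). The Cauchy–Schwarz inequality then gives $f_1+\dots+f_j\lesssim\sqrt j\,\tau$ for every $j$.

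Hence $f_1+\dots+f_s$ is at most each of the following:

- $\tilde O(\sqrt s\,\tau)$;
- $\tilde O(Q/n+\tau\sqrt{d/n})$, by treating the indices $j<2Bd/n$ separately;
- $\tilde O(Q/n+\sigma d/n)$, if $\mathcal X$ is convex.

To put these in the form (1), observe that

$$\tau\sqrt{\frac dn}=\frac Qn\cdot\frac\tau{\sigma\sqrt s},\qquad \min\Big\{\sqrt s\,\tau,\frac{\sigma d}n\Big\}\le\Big(\sqrt s\,\tau\cdot\frac{\sigma d}n\Big)^{1/2}=\frac Qn\Big(\frac\tau{\sigma\sqrt s}\Big)^{1/2}.$$

For $i\notin S^1$, some member of $\Theta^1$ vanishes at $i$. So $|\theta_i|\le\ell_i$ for all $\theta\in\Theta^1$. Each such $\theta$ is $s$-sparse, and the coordinates with $|x_i|\le2\varepsilon_0$ contribute at most $2/T$ to $\sum_i|x_i\theta_i|$. Therefore

$$\Gamma:=\max_{x\in A,\ \theta\in\Theta^1}\sum_{i\notin S^1}|x_i\theta_i|\lesssim\frac1T+\frac Qn+\min\Big\{\sqrt s\,\tau,\ \frac Qn\Big(\frac\tau{\sigma\sqrt s}\Big)^\omega\Big\}.\tag{8}$$

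**The new width.** Let $\theta\in\Theta'$ have optimal action $x$, and let $\tilde x$ belong to the new set $A^+$. Then $\tilde x$ arises, by sign changes outside $S^1$, from an action $x'$ that is optimal for some $\theta'\in\Theta'$. Hence

$$\operatorname{gap}_\theta(\tilde x)\le\langle x-x',\theta-\theta'\rangle+2\Gamma\le\big|\langle(x-x')_{S^1},\theta-\theta'\rangle\big|+6\Gamma .$$

By (7) and (8), inequality (1) holds with $\kappa=s$. ∎
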